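# Sharp Probability Thresholds for Non-Negative ICA of Sparse Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noiseless non-negative independent component analysis, a rotation of exactly pre-whitened data separates well-grounded sources if its output is non-negative with probability 1. We ask how often a *wrong* rotation can give a non-negative output. Suppose each source is positive with probability $p\le 1/2$ and exactly zero otherwise. We show that, for any dimension and any amplitude distributions, a rotation that fails to separate $k\ge1$ sources exactly has a non-negative output with probability at most $\min\{1-p(1-p),\ p+\sqrt{5/(pk)}\}$. As $k\to\infty$ the worst case tends to $p$, whereas for $p>1/2$ it tends to 1. For $p\le p_0<1/2$ we determine the worst case exactly once $k\ge C(p_0)p^{-3}$, and the exponent 3 cannot be lowered. The threshold comes from the Erdős–Ko–Rado theorem.

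**Index Terms**

Independent component analysis, Non-negativity, Sparse coding, Intersecting families.

## I. INTRODUCTION

Plumbley [1] proved that independent, non-negative, well-grounded sources are recovered by any rotation of the pre-whitened data whose output is non-negative with probability 1. He expected this principle to suit sparse sources especially well. Here we ask how far "probability 1" can be lowered. For sources that are active with probability $p\le1/2$ and zero otherwise, any fixed probability above $p$ forces all but a bounded number of them to be separated exactly, however many there are. No probability below $p$ does so.

## II. PROBLEM STATEMENT

Let $s_1,\dots,s_n$ be independent non-negative sources of unit variance. As in [1], full-rank mixing, exact whitening without removal of the mean, and a final rotation produce an output $\mathbf y=\mathbf{Us}$, where $\mathbf U=[u_{ij}]$ is orthonormal. We use *rotation* for any orthonormal matrix.

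The *activity* of source $j$ is $p_j=\Pr(s_j>0)$. Unless stated otherwise we assume

$$0<p_*\le p_j\le p\le 1/2, \tag{1}$$

and we write $q=1-p$, $q_j=1-p_j$ and $r=p/q$.

Source $j$ is *separated* if column $j$ of $\mathbf U$ is a standard basis vector. Then $s_j$ equals one output and enters no other. Let $k$ be the number of unseparated sources, so that $k=0$ precisely for permutation matrices. We study

$$\alpha=\Pr(\mathbf y\ge\mathbf 0)=1-J_0,$$

where $J_0$ is the first of the two cost functions in [1]. For $0<p<1$, let $M_k(p)$ be the supremum of $\alpha$ over all $n$, all sources with common activity $p$, and all rotations with exactly $k$ unseparated sources.

We first make the problem finite. Deleting the separated sources and their outputs leaves $\alpha$ unchanged, so we take $n=k\ge1$. Write $s_j=a_j\xi_j$, where $\xi_j\in\{0,1\}$, $a_j>0$, and all these variables are independent. Conditionally on the amplitudes $a_j$, the vectors $\mathbf v_j$ with entries $v_{ij}=u_{ij}a_j$ are non-zero and pairwise orthogonal, and none lies on a positive coordinate axis. The set $B=\{j:\xi_j=1\}$ produces the output

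$$\mathbf y(B)=\sum_{j\in B}\mathbf v_j .$$

Call $B$ *good* if $\mathbf y(B)\ge\mathbf 0$.

An upper bound on $\Pr(B\text{ good})$ for all such vectors is an upper bound on $\alpha$. Conversely, any such vectors give a lower bound on $M_k(p)$. To see this, shrink the amplitudes by a common factor until all variances are below 1. Then replace each amplitude, with arbitrarily small probability, by a large value that restores unit variance. In the proofs we therefore treat the amplitudes as fixed.

## III. MAIN THEOREMS

We begin with three standard tools. Let $\mu_p$ be the law of a random subset of a finite set that contains each element independently with probability $p\le1/2$. Every function $h$ of this subset expands in the orthogonal products $\prod_{j\in S}(\xi_j-p)$. Let $h_d$ be its part of degree $d$.

Following [2], define $(Th)(B)=E\,h(A)$, where $A$ is disjoint from $B$ and contains each remaining element independently with probability $r$. Since $T(\xi_j-p)=-r(\xi_j-p)$ and $T$ acts on the coordinates independently,

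$$Th=\sum_d(-r)^dh_d. \tag{2}$$

Second, hypercontractivity [3, Ch. 10] states that if $h$ has degree at most $d$, then

$$\|h\|_4\le(\sqrt3\,p^{-1/4})^d\,\|h\|_2. \tag{3}$$

Third, we use the Kolmogorov–Rogozin inequality [4]. If at least $d$ terms in a sum of independent real random variables have no atom larger than $1-\gamma$, then the sum has no atom larger than $K_0/\sqrt{\gamma d}$, where $K_0$ is an absolute constant.

A family of sets is *intersecting* if any two members, possibly equal, have a common element. Part (i) of the next lemma is the biased Erdős–Ko–Rado theorem [5], [6]. Part (ii) is a form of its known stability. We include a proof, by the methods of [2] and [7], because we need uniformity in $p$.

*Lemma 1:* Let $\mathcal A$ be intersecting.

(i) Under (1), $\Pr(B\in\mathcal A)\le p$.

(ii) Given $p_0<1/2$ and $\delta>0$, there is $\tau=\tau(p_0,\delta)>0$ such that, if $p\le p_0$ and $\mu_p(\mathcal A)\ge(1-\tau^2)p$, then $\mu_p(\mathcal A\mid \xi_l=1)\ge1-\delta$ for some $l$.

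*Proof:* Let $h$ indicate the sets containing a member of $\mathcal A$, and let $F(x)$ be its mean under $\mu_x$. The function $h$ is increasing and $E(h\,Th)=0$. Thus (2) gives $0\ge F(p)^2-rF(p)(1-F(p))$, or $F(p)\le p$. By monotonicity this proves (i).

For (ii), take $\tau$ small in terms of $p_0$. The mean value theorem and (i) give $x\in[p,(1+\tau)p]$ with $F'(x)\le1+\tau$. Also $(1-\tau)x\le F(x)\le x$.

Work under $\mu_x$, and put $F=F(x)$, $\rho=x/(1-x)$ and $I_l=E(h\mid\xi_l=1)-E(h\mid\xi_l=0)\ge0$. Then $\sum_l I_l=F'(x)$ and $\|h_1\|_2^2=x(1-x)\sum_lI_l^2$. By (2),

$$0\ge F^2-\rho\|h_1\|_2^2-\rho^3\left(F-F^2-\|h_1\|_2^2\right).$$

Dividing by $x^2$ gives $(1-\rho^2)\sum_lI_l^2\ge(1-\tau)^2-\rho^2$. Hence the largest $I_l$ is at least $\sum I_l^2/\sum I_l\ge1-O(\tau)$, with a constant depending only on $p_0$.

For this $l$ we have $E(h\mid\xi_l=0)=F-xI_l=O(\tau)p$. By monotonicity the same bound holds under $\mu_p$. Therefore $p\,\mu_p(\mathcal A\mid\xi_l=1)\ge(1-\tau^2)p-O(\tau)p$. ∎

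The next lemma connects rotations to intersecting families. Define

$$\mathcal A_i=\{B\text{ good}: y_i(B)>0\}.$$

Let $N$ be the set of columns having a negative entry. For $j\in N$, let $t(j)$ be the *first* row in which column $j$ is negative, and put $\beta_j=\Pr(B\in\mathcal A_{t(j)}\mid\xi_j=0)$.

*Lemma 2:* Under (1), each $\mathcal A_i$ is intersecting, $|N|\ge k/2$, and

$$\alpha-\sqrt{5/(p_*k)}\ \le\ \max_{j\in N}\beta_j\ \le\ p. \tag{4}$$

*Proof:* Disjoint good sets have orthogonal non-negative outputs, which cannot both be positive in coordinate $i$. So $\mathcal A_i$ is intersecting. Applying Lemma 1(i) to the members of $\mathcal A_{t(j)}$ that omit $j$ gives $\beta_j\le p$. The columns outside $N$ are non-negative and orthogonal, so their supports are disjoint. Each support has size at least two, whence $|N|\ge k/2$.

Let $f$ indicate that $B$ is good, and let $g_t$ indicate that $t$ is the first row with $y_t<0$. Thus $\sum_tEg_t=1-\alpha$.

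Fix $j\in N$ and put $t=t(j)$. Switching source $j$ on lowers $y_t$ and lowers no earlier output. It therefore never changes $g_t$ from 1 to 0. It changes $g_t$ from 0 to 1 whenever the original set is good with $y_t=0$. Writing $\alpha_{j0}=E(f\mid\xi_j=0)$, we obtain

$$E[g_{t(j)}(\xi_j-p_j)]\ge p_jq_j(\alpha_{j0}-\beta_j).$$

Direct calculation also gives

$$p_jE[f(\xi_j-p_j)]=p_jq_j(\alpha-\alpha_{j0}).$$

Put $\lambda_t=\sum_{j:\,t(j)=t}p_jq_j$ and $\lambda=\sum_t\lambda_t\ge p_*k/4$. Add the last two displays, sum over $j\in N$, and apply Cauchy–Schwarz:

$$
\begin{aligned}
\sum_{j\in N}p_jq_j(\alpha-\beta_j)
&\le\sum_tE\Big[g_t\sum_{j:\,t(j)=t}(\xi_j-p_j)\Big]+E\Big[f\sum_{j\in N}p_j(\xi_j-p_j)\Big]\\
&\le\sum_t\sqrt{\lambda_t\,Eg_t}+p\sqrt{\lambda\alpha}\\
&\le\sqrt\lambda\left(\sqrt{1-\alpha}+p\sqrt\alpha\right)\le\sqrt{(1+p^2)\lambda}.
\end{aligned}
$$

So some $j$ has $\alpha-\beta_j\le\sqrt{(1+p^2)/\lambda}\le\sqrt{5/(p_*k)}$. ∎

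*Theorem 1:* Let the sources be independent and non-negative, with activities satisfying (1). If a rotation leaves $k\ge1$ of them unseparated, then

$$\Pr(\mathbf y\ge\mathbf 0)\le\min\left\{1-p_*(1-p),\ \ p+\sqrt{\frac5{p_*k}}\right\}. \tag{5}$$

*Proof:* The second bound is (4). For the first, fix $j\in N$, and let $\alpha_{j0},\alpha_{j1}$ be the probabilities of a good set given $\xi_j=0,1$. If $j\notin B$ and both $B$ and $B\cup\{j\}$ are good, then $y_{t(j)}(B)>0$. Hence $\alpha_{j0}+\alpha_{j1}\le1+\beta_j\le1+p$. Since $q_j\ge p_j$,

$$1-\alpha=q_j(1-\alpha_{j0})+p_j(1-\alpha_{j1})\ge p_j(1-p).\qquad∎$$

For the next two theorems and their lemmas, all activities equal $p$. Put

$$\Delta_k=q^k(1+r^2)^{\lfloor(k-1)/2\rfloor}.$$

We first show that every term in (5) is needed.

*Theorem 2:* There is an absolute constant $c>0$ such that:

(i) For $p\le1/2$ and $k\ge2$, $M_k(p)\ge p+\Delta_k$. In particular, $M_2(p)=1-pq$ and $\lim_{k\to\infty}M_k(p)=p$.

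(ii) For $p\le1/2$ and $k\ge3$, $M_k(p)\ge c/\sqrt{1+pk}$.

(iii) For $k\ge3$, $M_k(1/2)\ge1/2+c/\sqrt k$. For $p>1/2$, $\lim_{k\to\infty}M_k(p)=1$.

*Proof:* (i) Let $m=\lfloor(k-1)/2\rfloor$ and write $\mathbb R^k=\mathbb R^{k-m}\oplus\mathbb R^m$. Choose an orthonormal basis $\mathbf b_0,\dots,\mathbf b_{k-m-1}$ of the first summand, with all $k-m$ entries of $\mathbf b_0$ positive. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of the second.

Take $\mathbf v_1=L\mathbf b_0$, the pairs $\mathbf e_l\pm\mathbf b_l$ for $1\le l\le m$, and also $\mathbf b_{m+1}$ if $k$ is even. These $k$ vectors are orthogonal, and none lies on a positive axis. For large $L$, every set containing 1 is good. So is every union of pairs, and these unions have total probability $\Delta_k$. The two consequences follow from (5) and $p+q^2=1-pq$.

(ii) Take equal amplitudes and $\mathbf U=\mathbf I-2\boldsymbol\sigma\boldsymbol\sigma^T/k$, where $\boldsymbol\sigma\in\{\pm1\}^k$ has $\lfloor k/2\rfloor$ negative entries. No source is separated, but $\mathbf y=\mathbf s$ whenever $\sum_j\sigma_j\xi_j=0$. This has probability at least $q\sum_x\Pr(X=x)^2$, where $X$ is binomial with parameters $\lfloor k/2\rfloor$ and $p$. By Chebyshev's inequality, $O(\sqrt{1+pk})$ values carry three quarters of the mass of $X$. Cauchy–Schwarz gives the bound.

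(iii) Take amplitudes $\mathbf a=(1,\dots,1)^T$ for even $k$ and $\mathbf a=(\sqrt2,1,\dots,1)^T$ for odd $k$. The matrix $\mathbf U=2\mathbf{aa}^T/|\mathbf a|^2-\mathbf I$ separates no source, and

$$y_i=a_i\Big(2\sum_{j\in B}a_j^2/|\mathbf a|^2-\xi_i\Big).$$

So $B$ is good whenever $\sum_{j\in B}a_j^2\ge|\mathbf a|^2/2$. For $p>1/2$ this has probability tending to 1. For $p=1/2$ its probability is $1/2$ plus half the probability of equality, and the latter is of order $k^{-1/2}$. ∎

To show that construction (i) is eventually optimal, we need two more lemmas. Let $R_i$ be the support of row $i$ of $\mathbf U$. For a good set $B$ define

$$S(B)=\{i:y_i(B)>0\},\qquad \overline B=\bigcup_{i\in S(B)}R_i .$$

We have $B\subseteq\overline B$, since $\mathbf v_j^T\mathbf y(B)>0$ for $j\in B$. Also $|R_i|\ge2$ for $i\in S(B)$, since otherwise row $i$ would be a standard basis vector and would separate a source. Call a good set *closed* if $\overline B=B$. Fix $\theta=10^{-3}$.

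*Lemma 3:* For $p\le1/2$,

$$\Pr\left(B\text{ is good and }|\overline B\setminus B|\le\theta pk\right)\le3e^{-\theta^2pk/3}.$$

*Proof:* We claim that $\overline B$ is a union of at most $\frac34|\overline B|$ row supports. Choose rows from $S(B)$ one at a time, as long as some row covers at least two new columns. Let $K$ be the set covered when this stops. At most $|K|/2$ rows have been used.

Each $j\in\overline B\setminus K$ has a row $i\in S(B)$ with $R_i\setminus K=\{j\}$. The restrictions of these rows to $K$ are non-zero and pairwise orthogonal. Hence $|\overline B\setminus K|\le|K|$. Adding these rows brings the total to at most $|\overline B|-|K|/2\le\frac34|\overline B|$, as claimed.

By Chernoff's bound, $\big||B|-pk\big|\le\theta pk$ except with probability at most $2e^{-\theta^2pk/3}$. Let $H$ be the binary entropy function in nats. Each set in this size range has probability at most $e^{-(1-\theta)kH(p)}$. If it also satisfies the condition of the lemma, it is determined by at most $0.8pk$ rows together with $\overline B\setminus B$. There are therefore at most $e^{k[H(0.8p)+H(\theta p)]}$ such sets.

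The function $xH'(x)/H(x)=1+\ln(1-x)/H(x)$ is decreasing, because $-\ln(1-x)$ is convex, $H$ is concave, and both vanish at zero. Thus $H(tp)/H(p)$ increases with $p$ for fixed $0<t<1$, and

$$\frac{H(0.8p)+H(\theta p)}{H(p)}\le\frac{H(0.4)+H(0.0005)}{\ln2}<0.98 .$$

Since $H(p)\ge p$, these sets have total probability at most $e^{-0.019pk}$. ∎

*Lemma 4:* Let $p\le1/2$, and let $\mathcal C$ be the family of closed good sets omitting 1. If

$$\epsilon:=\Pr(B\text{ is not good}\mid\xi_1=1)<p/72,$$

then $\Pr(B\in\mathcal C)\le\Delta_k$.

*Proof:* Let $\mathbf w=\sum_j\mathbf v_j$, and let $\mathbf w_S$ denote $\mathbf w$ with its entries outside $S$ set to zero. For $B\in\mathcal C$ we have $\mathbf y(B)=\mathbf w_{S(B)}$.

Take $B,B'\in\mathcal C$ and put $S=S(B)\cap S(B')$. The rows in $S$ are supported in $B\cap B'$, so $\mathbf y(B\cap B')$ agrees with $\mathbf w$ on $S$. By orthogonality,

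$$|\mathbf y(B\cap B')|^2=\mathbf y(B)^T\mathbf y(B')=|\mathbf w_S|^2 .$$

Hence $\mathbf y(B\cap B')=\mathbf w_S$, and inclusion–exclusion gives $\mathbf y(B\cup B')=\mathbf w_{S(B)\cup S(B')}$. Thus $B\cap B'$ and $B\cup B'$ belong to $\mathcal C$. So does the empty set.

Partition $\bigcup\mathcal C$ into classes of indices that lie in exactly the same members of $\mathcal C$. Suppose some class is a singleton $\{j\}$, and let $B$ be the smallest member containing $j$. Every member containing $j$ contains $B$, so each other element of $B$ lies in some member omitting $j$. Intersecting those members with $B$ and taking their union shows that $B\setminus\{j\}\in\mathcal C$.

It follows that $\mathbf v_j=\mathbf w_{S(B)\setminus S(B\setminus\{j\})}$, so $v_{ij}=w_i$ for some $i\in S(B)$. The other entries $v_{il}$ of this row sum to zero and are not all zero, and $v_{i1}=0$. Therefore $X=\sum_{l\ne j}v_{il}\xi_l$ has mean zero and variance $\nu^2>0$, and is independent of $(\xi_1,\xi_j)$.

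By (3), $EX^4\le9\nu^4/p$. Hölder's inequality then gives $E|X|\ge\nu^3/\sqrt{EX^4}\ge\nu\sqrt p/3$. On the other hand, $\frac12E|X|=E\max(-X,0)\le\nu\sqrt{\Pr(X<0)}$. So $\Pr(X<0)\ge p/36$, and

$$\epsilon\ge\Pr(\xi_j=0,\ X<0)\ge p/72,$$

a contradiction.

Every class $D$ thus has at least two elements, so there are at most $\lfloor(k-1)/2\rfloor$ classes. Each member of $\mathcal C$ is a union of classes, whence $\Pr(B\in\mathcal C)\le q^k\prod_D(1+r^{|D|})\le\Delta_k$. ∎

*Theorem 3:* For each $0<p_0<1/2$ there is a constant $C$ such that, whenever $p\le p_0$ and $k\ge Cp^{-3}$,

$$M_k(p)=p+(1-p)^k\left(1+\frac{p^2}{(1-p)^2}\right)^{\lfloor(k-1)/2\rfloor}. \tag{6}$$

The order $p^{-3}$ is best possible as $p\to0$.

*Proof:* By Theorem 2(i), we need only show $\alpha\le p+\Delta_k$, and we may assume $\alpha\ge p$. Put $r_0=p_0/(1-p_0)$ and $\gamma=\min(r,1-r)\ge(1-r_0)r$.

We first fix the constants. Consider

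$$\Phi(p,\epsilon,\delta)=\frac{r(1-\epsilon)}{r^2\epsilon(1-\epsilon)+(1-\delta-\epsilon)^2}.$$

For $0\le\epsilon\le p\le p_0$,

$$\Phi(p,\epsilon,0)=\frac r{1-\epsilon(1-r^2)}\le\frac{pq}{1-3pq}<1.$$

By compactness there are $\delta\in(0,1/8)$ and $\kappa<1$, depending only on $p_0$, such that $\Phi(p,\epsilon,\delta)\le\kappa$ whenever $p\le p_0$ and $0\le\epsilon\le p+\delta$. Also fix an integer $d\ge1$ with $r_0^{2d-1}\le(1-r_0)^2/2$. We take $C$ large in terms of these choices.

*Step 1: one source dominates.* By (4), some $j$ has $\beta_j\ge p(1-\sqrt{5/C})$. Apply Lemma 1(ii) to the members of $\mathcal A_{t(j)}$ omitting $j$. This gives another index, which we relabel 1, with $\Pr(B\text{ good}\mid\xi_1=1,\xi_j=0)\ge1-\delta$. So the quantity $\epsilon$ of Lemma 4 is at most $p+\delta$.

Now let $T$ and $\mu_p$ refer to subsets of $\{2,\dots,k\}$. Let $\mathcal F$ be the family of good subsets, and let $g(A)$ indicate that $A\cup\{1\}$ is not good. Then $Eg=\epsilon$ and

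$$\alpha=p(1-\epsilon)+q\,\mu_p(\mathcal F). \tag{7}$$

For $B\in\mathcal F$, draw $A$ as in the definition of $T$. Since each $\mathcal A_i$ is intersecting,

$$1-Tg(B)\le\Pr\big(y_i(A\cup\{1\})=0\text{ for all }i\in S(B)\big). \tag{8}$$

*Step 2: $\epsilon$ is exponentially small.* Let $\mathcal F'$ consist of the $B\in\mathcal F$ with $|\overline B\setminus B|>\theta pk$. For such $B$, a generic linear combination of the coordinates in $S(B)$ is non-zero on every $\mathbf v_l$ with $l\in\overline B$. The Kolmogorov–Rogozin inequality bounds (8) by $K_0/\sqrt{\gamma(\theta pk-1)}$. This is at most $\delta$ for large $C$, since $\gamma pk\ge(1-r_0)C$.

Thus $Tg\ge1-\delta$ on $\mathcal F'$. By (2), $Tg$ has mean $\epsilon$ and variance at most $r^2\epsilon(1-\epsilon)$. The one-sided Chebyshev inequality gives

$$\mu_p(\mathcal F')\le r\epsilon\,\Phi(p,\epsilon,\delta)\le\kappa r\epsilon .$$

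Insert this in (7), and use Lemma 3 for the remaining sets. As $\alpha\ge p$,

$$(1-\kappa)p\,\epsilon\le3e^{-\theta^2pk/3}\le3e^{-\theta^2C/(3p^2)}.$$

For large $C$ we conclude, uniformly in $p\le p_0$, that

$$\epsilon<p/72,\qquad(3/\sqrt p)^d\sqrt\epsilon\le(1-r_0)^2r^3/2. \tag{9}$$

*Step 3: the sets that are not closed.* Suppose $B\in\mathcal F\setminus\mathcal C$. Some $i\in S(B)$ has $R_i\not\subseteq B$. If $R_i\setminus B=\{1\}$, then $y_i(A\cup\{1\})=v_{i1}\ne0$. Otherwise $y_i(A\cup\{1\})$ involves at least one random term, so it vanishes with probability at most $1-\gamma$. In both cases (8) gives $Tg(B)\ge\gamma$.

Let $G$ be the part of $g$ of degree at most $d$. We have $\|G\|_2^2=E(gG)\le\epsilon^{3/4}\|G\|_4$, so (3) gives $\|G\|_2^2\le(3/\sqrt p)^d\epsilon^{3/2}$. By (2), (9) and the choice of $d$,

$$\|Tg\|_2^2\le\|G\|_2^2+r^{2d+2}\epsilon\le(1-r_0)^2r^3\epsilon\le\gamma^2r\epsilon .$$

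Markov's inequality yields $\mu_p(\mathcal F\setminus\mathcal C)\le r\epsilon$. Now (7) and Lemma 4 give

$$\alpha\le p(1-\epsilon)+qr\epsilon+\Delta_k=p+\Delta_k ,$$

which proves (6).

Finally, take $k=\lfloor c'p^{-3}\rfloor$ with $c'>0$ a small absolute constant. For small $p$, Theorem 2(ii) gives $M_k(p)\ge2p$, while $\Delta_k\le(1-2pq)^{k/2}<p$. So (6) fails there. ∎

Theorem 1 also gives a guarantee for the cost function $J_0$ in the presence of gross errors.

*Corollary 1:* Assume (1) and exact whitening. Suppose each whitened observation is independently replaced, with probability $\eta<1$, by a draw from an arbitrary distribution. Put $\omega=\eta/(1-\eta)$. Consider any rotation whose cost $J_0$ under this corrupted law is at most $\eta$, such as any minimizer.

(i) If $\omega<p_*(1-p)$, it separates every source.

(ii) If $\omega<1-p$, it separates all but at most $5/[p_*(1-p-\omega)^2]$ sources.

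*Proof:* A permutation has corrupted cost at most $\eta$, so minimizers do too. The corrupted cost is at least $(1-\eta)(1-\alpha)$. Hence $\alpha\ge1-\omega$, and (5) applies. ∎

## IV. DISCUSSION

For common activity $p\le1/2$ and $k\ge3$, Theorems 1 and 2 show that $M_k(p)$ is within absolute constant factors of $\min\{1,\ p+(pk)^{-1/2}\}$. The two terms correspond to two ways for a wrong rotation to pass the test. One active source can lift many outputs at once, or the errors can cancel exactly. The two effects balance at $k$ of order $p^{-3}$.

The threshold $p$ cannot be lowered for any particular amplitude distribution. Rotate through a small angle $\varphi>0$ from the first axis towards $(0,1,\dots,1)^T$. No source is exactly separated. However, for fixed $\mathbf s$ we have $y_1=s_1+O(\varphi)$ and $y_i=s_i+\varphi s_1/\sqrt{n-1}+O(\varphi^2)$ for $i>1$. Fatou's lemma gives $\liminf_{\varphi\to0}\alpha\ge\Pr(s_1>0)$.

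The proof in [1] bounds $J_0$ below by a product of up to $n$ probabilities, which can be exponentially small. Later work developed algorithms for the squared reconstruction error $J_2$ [8], [9]. It was conjectured in [1] that $J_2$ would be the more robust cost. For gross errors after whitening, Corollary 1 shows the reverse. Indeed, for any $\eta>0$, place the outliers at $-L(1,\dots,1)^T$ in source coordinates. A rotation separating even one source then has $J_2\ge\eta L^2$, while $\mathbf U=-\mathbf I$ has $J_2\le E|\mathbf s|^2$. For large $L$, no minimizer of $J_2$ separates any source.

The closest work we know outside ICA is that of Aaronson and Nguyen [10]. They show that an orthonormal matrix mapping an inverse-polynomial fraction of $\{\pm1\}^n$ into $\{\pm1\}^n$ has an entry of modulus near 1 in most rows. Reflections like those in Theorem 2(ii) and (iii) are among their examples. Here the image need only lie in an orthant, and the conclusion is exact separation. Non-negative subset sums of real numbers, as opposed to vectors, are studied in [11].

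Splitting according to the first violated inequality, and correlating each piece with a linear function, is Kane's method for intersections of half-spaces [12]. A related analysis gives the Littlewood–Offord theorem for polytopes [13]. Those bounds carry a factor $\sqrt{\log k}$ for $k$ half-spaces. Lemma 2 avoids it by charging each source to a single output, which suffices because every $\mathcal A_i$ is intersecting. The passage from stability to an exact bound in Theorem 3 follows the general bootstrapping strategy of [7].

Exact zeros matter here. If the sources have densities, then $J_0$ is continuous in $\mathbf U$, and no gap like (5) can hold. Our results also do not cover additive noise or estimated whitening, and they provide no efficient way to minimize $J_0$. We have not determined the exact value of $M_k(p)$ at $p=1/2$, or in general below the range of Theorem 3.

## V. CONCLUSIONS

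We have studied noiseless, exactly whitened mixtures of independent sources that are positive with probability $p\le1/2$ and zero otherwise. A rotation whose output is non-negative with probability above $1-p(1-p)$ separates every source. If the probability is at least $p+\varepsilon$, it separates all but at most $5/(p\varepsilon^2)$ sources. Both thresholds are sharp, and neither depends on the number of sources. For $p>1/2$, no fixed probability below 1 bounds the number left unseparated in the worst case.
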